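# ONE REFLECTION SUFFICES: A SHORT PROOF OF POLYNOMIAL TAILS FOR JUMPSAMPLER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

JumpSampler adds occasional Student's $t$ jumps to a pretrained diffusion or flow solver. Its main theorem states that the output has a radial tail of order $r^{-\nu}$, where $\nu$ is the number of degrees of freedom of the jumps. The original proof couples the sampler to a jump-free copy, propagates their difference through bi-Lipschitz estimates, conditions on the number of jumps, and applies Gaussian concentration of measure. In this paper, we give a proof that needs none of these steps. The lower bound follows by reversing the sign of the last jump, and the upper bound follows from the triangle inequality and one union bound. The argument is self-contained and proves the theorem without its non-collapse assumption. It also yields the companion theorem that the jump-free sampler is light-tailed.

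## 1 INTRODUCTION

Diffusion and flow samplers turn Gaussian noise into data through finitely many solver steps. When these steps are Lipschitz, the output inherits the light tails of the noise (Jaini et al., 2020; Tam & Dunson, 2025). JumpSampler (Anonymous, 2027) avoids this limitation by adding a heavy-tailed displacement after randomly selected steps. Its main guarantee, Theorem 2 of that paper, bounds the terminal tail above and below by constant multiples of $r^{-\nu}$.

The only earlier proof of this theorem that we know is the original one. It treats the output as a perturbation of the base sampler, so it must control the base trajectory, the amplification of several jumps, and the survival of a single jump. We work with the output directly. Our two tools are classical: the reflection behind Lévy's inequalities (Ledoux & Talagrand, 1991, Proposition 2.3), and domination of a Lipschitz recursion by an affine one (see Damek & Dyszewski, 2017). We contribute the observation that they suffice.

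- **A Short, Complete Proof:** Appendix B.1 proves the main theorem and the light-tail theorem together, starting from the Gaussian and Student densities. It invokes no lemma of the source paper and no concentration theorem.
- **Fewer Hypotheses:** We remove the non-collapse assumption. We also replace the condition that every jump probability lie in $(0,1)$ by positivity of the last one.
- **Explicit Constants:** An optional refinement gives leading constants that stay bounded away from zero and infinity as the time grid is refined.

## 2 Background

### 2.1 Euler-Type Samplers

We use the model of Anonymous (2027) and write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. Fix a grid $0=t_0<t_1<\dots<t_K=T$ and put $h_k=t_k-t_{k-1}$. Steps run in the order $k=K,\dots,1$, so **step 1 is the last step**. The solver maps are

$$\Psi_k(x;\xi)=x+h_kF_k(x)+g_k\xi+d_k, \tag{1}$$

where the fields $F_k:\mathbb R^d\to\mathbb R^d$, the scalars $g_k\ge0$ and the vectors $d_k$ are deterministic. For deterministic $m_K$ and $g_{\rm init}$, the base sampler is

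$$X_K^0=m_K+g_{\rm init}\xi_{\rm init},\qquad X_{k-1}^0=\Psi_k(X_k^0;\xi_k), \tag{2}$$

with $\xi_{\rm init},\xi_1,\dots,\xi_K\sim\mathcal N(0,I_d)$.

### 2.2 JumpSampler

Fix $\nu,\beta>0$. JumpSampler starts at $X_K^J=X_K^0$ and follows

$$X_{k-1}^J=\Psi_k(X_k^J;\xi_k)+\delta_k,\qquad \delta_k=B_ka_k\rho_ku_k,\qquad a_k=(t_k/T)^\beta. \tag{3}$$

Here $B_k\sim\mathrm{Bernoulli}(p_k)$, $\rho_k\sim|\mathrm{StudentT}(\nu)|$, and $u_k$ is uniform on the unit sphere. All Gaussian and jump variables are mutually independent. Since $t_1>0$, the last scale $a_1$ is positive.

The source paper analyzes the schedule

$$p_k=\lambda\,(t_k/T)^\beta\,h_k/T,\qquad \lambda>0, \tag{4}$$

on grids fine enough that $p_k<1$. Except in Corollary 1, we allow arbitrary probabilities $p_k$. Further related work is discussed in Appendix A.

## 3 Method

### 3.1 Motivation

Later solver steps can shrink an early jump, and the source paper imposes a non-collapse condition to limit this. However, Equation 3 adds each jump after its solver step, so nothing acts on $\delta_1$. This jump alone supplies the lower bound. For the upper bound, it is enough to know that a large output requires a large input.

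### 3.2 Reflection and Linear Growth

These observations correspond to two deterministic inequalities. The first is

$$2\|\delta\|\le\|y+\delta\|+\|y-\delta\|. \tag{5}$$

Wherever the solver has placed $y$, one of the two equally likely signs of the last jump gives an output at least as long as the jump. The second holds whenever $F_k$ is $M_k$-Lipschitz:

$$\|\Psi_k(x;\xi)-\Psi_k(0;\xi)\|=\|x+h_k(F_k(x)-F_k(0))\|\le(1+h_kM_k)\|x\|. \tag{6}$$

Comparing with the origin is useful because $\Psi_k(0;\xi_k)$ is exactly Gaussian. We therefore never need a concentration theorem for nonlinear functions of the noise.

## 4 Theoretical Analysis

### 4.1 Regularity

**Assumption 1** (Lipschitz fields)**.** *Each $F_k$ has a finite Lipschitz constant $M_k$. We write $L_k^+=1+h_kM_k$.*

This is Assumption 1 of the source paper. We do not impose its Assumption 2, the non-collapse condition $h_kM_k<1$.

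### 4.2 Tail Separation

The next two theorems carry the same numbers as their counterparts in the source paper.

**Theorem 1** (Base sampler)**.** *Under Assumption 1, there are $c,C>0$ such that $\mathbb P(\|X_0^0\|>r)\le Ce^{-cr^2}$ for all $r>0$. In particular, this probability is $o(r^{-\nu})$ for every $\nu>0$.*

**Theorem 2** (Main theorem)**.** *Suppose that Assumption 1 holds and $p_1>0$. Then there are $0<c_J\le C_J<\infty$ and $r_J>0$ such that*

$$c_Jr^{-\nu}\le\mathbb P(\|X_0^J\|>r)\le C_Jr^{-\nu}\qquad\text{for all }r\ge r_J. \tag{7}$$

*Proof of Theorems 1 and 2.* See Appendix B.1. □

The original theorem has the same conclusion and additionally assumes $h_kM_k<1$ and $0<p_k<1$ for every $k$. It is therefore a special case of Theorem 2.

### 4.3 Tail Constants

This subsection is not needed for Theorem 2. The last jump gives a lower constant proportional to $p_1a_1^\nu$, which is small on a fine grid. Applying the reflection to the earlier jumps as well removes this loss. Let $\kappa=\lim_{r\to\infty}r^\nu\mathbb P(\rho_1>r)$, which is positive and finite (Appendix B.1), and set

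$$L_k^-=\max\{1-h_kM_k,0\},\qquad A_k^\pm=\prod_{j=1}^{k-1}L_j^\pm,\qquad S^\pm=\sum_{k=1}^Kp_k(A_k^\pm a_k)^\nu,$$

with $A_1^\pm=1$.

**Proposition 1** (Contribution of all steps)**.** *Under Assumption 1,*

$$\frac\kappa2S^-\le\liminf_{r\to\infty}r^\nu\mathbb P(\|X_0^J\|>r)\le\limsup_{r\to\infty}r^\nu\mathbb P(\|X_0^J\|>r)\le\kappa S^+. \tag{8}$$

*Proof.* See Appendix B.2. □

**Corollary 1** (Grid refinement)**.** *Use the schedule in Equation 4, and suppose that $M_k\le M$ with $M$ independent of the grid. As $\max_kh_k\to0$,*

$$\frac{\lambda e^{-2\nu MT}}{\beta(\nu+1)+1}\le\liminf S^-\le\limsup S^+\le\frac{\lambda e^{\nu MT}}{\beta(\nu+1)+1}.$$

*Proof.* See Appendix B.3. □

The corollary concerns the leading constants only. The threshold $r_J$ may still depend on the grid.

## 5 Example and Comparison

### 5.1 Toy Example

Take $F_1(x)=-x/h_1$. The last solver step erases the state, so the non-collapse condition fails and $X_0^J=g_1\xi_1+d_1+\delta_1$. If $p_1>0$, Theorem 2 still applies. If $p_1=0$, the output is Gaussian, whatever the earlier jumps were. Thus the hypothesis $p_1>0$ cannot simply be deleted. By Proposition 1, it can be exchanged for non-collapse together with $p_k>0$ for some $k$.

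### 5.2 Comparison with the Original Proof

Table 1: **Ingredients of the two proofs.** Labels in the middle column refer to Anonymous (2027).

| Task | Original proof (Appendices B.2–B.5) | This proof (Appendix B.1) |
|---|---|---|
| Gaussian part | Lipschitz bound in all Gaussian inputs, then Gaussian concentration (Lemma 1, Theorem 1) | Tail of a single Gaussian vector |
| Propagation | Coupling to the base sampler with two-sided estimates (Lemma 2, Propositions 2 and 3) | One inequality along one trajectory |
| Upper bound | Mixture over jump counts, with a bound for each component | One union bound |
| Lower bound | Exactly one jump, a bounded base output, and non-collapse | One change of sign |

The original proof of Theorem 1 also gives dimension-free concentration of $\|X_0^0\|$ about its mean. That estimate is not part of either theorem's statement, and we do not recover it.

## 6 Conclusion

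The polynomial tail of JumpSampler follows from two facts. With probability at least one half, the output is at least as long as the last jump. It is also never longer than a fixed multiple of the largest input. These facts prove the main theorem in full and show that its non-collapse hypothesis is unnecessary.

# APPENDIX

## APPENDIX OVERVIEW

Section A records the closest earlier work and the origin of each tool. Section B.1 contains the entire proof of the main theorem. Sections B.2 and B.3 prove the optional refinements.

## A EXTENDED RELATED WORK

### A.1 Tails of Generative Models

Jaini et al. (2020) and Liang et al. (2022) study how Lipschitz flows constrain the tails of their outputs. Tam & Dunson (2025) show that denoising diffusion samples are sub-Gaussian by viewing the sampler as one Lipschitz function of all its Gaussian inputs. The source paper proves its Theorem 1 along the same lines. Hammani & Boyer (2026) obtain tail estimates for continuous-time score-based models driven by stable noise, and Cherkaoui et al. (2026) correct the tail of a frozen model by rescaling its extreme outputs. These two works concern different samplers.

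The model and the original statement of Theorem 2 are due to Anonymous (2027). Their lower bound isolates one jump at an unspecified step. Choosing the last step there would also avoid non-collapse, though their argument would still use the base trajectory and the event that no other jump occurs. The products $A_k^\pm$ in Proposition 1 are adapted from that paper.

### A.2 Reflection and Stochastic Recursions

Our lower bound is the classical reflection argument behind Lévy's inequality

$$\mathbb P\Big(\max_i\|Z_i\|>r\Big)\le2\,\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>r\Big)$$

for independent symmetric vectors (Ledoux & Talagrand, 1991, Proposition 2.3). Appendix B.2 carries that argument through the nonlinear solver steps.

The closest earlier proof in outline is that of Damek & Dyszewski (2017, Proposition 5.2). For the stationary law of a scalar Lipschitz recursion with a heavy-tailed multiplier, they obtain the upper bound by affine domination. They obtain the lower bound from a single iteration, using monotonicity where we use symmetry. The three-event decomposition in Appendix B.2 is the standard one for sums with regularly varying tails (Feller, 1971, Section VIII.8). We cite these works for credit only, and prove everything we use below.

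## B Proofs of Theorems

### B.1 Proof of Theorems 1 and 2

*Proof.* **Tails of the inputs.** The density of $\rho_k$ on $(0,\infty)$ is proportional to $(1+x^2/\nu)^{-(\nu+1)/2}$, so it is asymptotic to a positive multiple of $x^{-\nu-1}$. Integrating gives $r^\nu\mathbb P(\rho_k>r)\to\kappa\in(0,\infty)$. Since $\|\delta_k\|=B_ka_k\rho_k$,

$$r^\nu\,\mathbb P(\|\delta_k\|>r)\longrightarrow\kappa\,p_ka_k^\nu\qquad(r\to\infty). \tag{9}$$

A Gaussian vector $Z=m+g\xi$, possibly with $g=0$, has $\mathbb E\,e^{c\|Z\|^2}<\infty$ for small $c>0$. Markov's inequality then gives

$$\mathbb P(\|Z\|>r)\le Ce^{-cr^2}. \tag{10}$$

**Lower bound.** Write $X_0^J=Y+\delta_1$, where $Y=\Psi_1(X_1^J;\xi_1)$. The jump $\delta_1$ is symmetric and independent of $Y$, so $Y-\delta_1$ has the same law as $X_0^J$. If $\|\delta_1\|>r$, then by Equation 5 at least one of $Y\pm\delta_1$ has norm greater than $r$. Hence

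$$\mathbb P(\|X_0^J\|>r)\ge\tfrac12\,\mathbb P(\|\delta_1\|>r). \tag{11}$$

By Equation 9, the right side is at least $c_Jr^{-\nu}$ for all large $r$, with $c_J=\kappa p_1a_1^\nu/4>0$.

**Upper bound.** The vector $G_k=\Psi_k(0;\xi_k)=h_kF_k(0)+d_k+g_k\xi_k$ is Gaussian. Equations 3 and 6 give

$$\|X_{k-1}^J\|\le L_k^+\|X_k^J\|+\|G_k\|+\|\delta_k\|. \tag{12}$$

List the vectors $X_K^J,G_1,\dots,G_K,\delta_1,\dots,\delta_K$ as $Z_1,\dots,Z_{2K+1}$, and put $D=(2K+1)\prod_{k=1}^KL_k^+$. Since each $L_k^+\ge1$, iterating Equation 12 yields $\|X_0^J\|\le D\max_i\|Z_i\|$. Therefore

$$\mathbb P(\|X_0^J\|>r)\le\sum_{i=1}^{2K+1}\mathbb P(\|Z_i\|>r/D). \tag{13}$$

Each term is $O(r^{-\nu})$ by Equation 9 or 10. This proves Theorem 2.

The base sampler is the case $p_1=\dots=p_K=0$. Only the Gaussian terms then remain in Equation 13, and Equation 10 gives Theorem 1. □

**Remark 1** (Non-symmetric directions)**.** The conclusion also holds if the $u_k$ have arbitrary laws on the unit sphere. The upper bound is unchanged. For the lower bound, independence gives

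$$\mathbb P(\|X_0^J\|>r)\ge\mathbb P(\|Y\|\le r)\,\mathbb P(\|\delta_1\|>2r),$$

and the first factor tends to one.

### B.2 Proof of Proposition 1

*Proof.* **Lower bound.** Fix $r>0$, and let $E_k$ be the event that $k$ is the smallest index with $A_k^-\|\delta_k\|>r$. Let $\widetilde X^{(k)}$ be the output obtained by replacing $u_k$ with $-u_k$ and keeping all other inputs.

Immediately after step $k$, the original and modified states differ by $2\delta_k$. Every later step $j<k$ adds the same vector $g_j\xi_j+d_j+\delta_j$ to both, and the reverse triangle inequality gives

$$\|x-y+h_j(F_j(x)-F_j(y))\|\ge L_j^-\|x-y\|.$$

Consequently $\|X_0^J-\widetilde X^{(k)}\|\ge2A_k^-\|\delta_k\|$. On $E_k$, one of the two outputs therefore has norm greater than $r$. The sign change preserves both the joint law of the inputs and the event $E_k$, so

$$\mathbb P(E_k)\le2\,\mathbb P\big(E_k\cap\{\|X_0^J\|>r\}\big).$$

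Put $q_k(r)=\mathbb P(A_k^-\|\delta_k\|>r)$. Summing over the disjoint events $E_k$ and using independence of the jumps gives

$$2\,\mathbb P(\|X_0^J\|>r)\ge1-\prod_{k=1}^K\big(1-q_k(r)\big)=\sum_{k=1}^Kq_k(r)+O(r^{-2\nu}).$$

By Equation 9, $r^\nu\sum_kq_k(r)\to\kappa S^-$.

**Upper bound.** Iterating Equation 12 with its exact coefficients gives

$$\|X_0^J\|\le A_{K+1}^+\|X_K^J\|+\sum_{k=1}^KA_k^+\|G_k\|+\sum_{k=1}^KA_k^+\|\delta_k\|. \tag{14}$$

The $2K+1$ summands are independent. For a random variable $U\ge0$, write $\tau(U)=\limsup_{r\to\infty}r^\nu\mathbb P(U>r)$. If $U,V\ge0$ are independent and $0<\varepsilon<1$, then

$$\mathbb P(U+V>r)\le\mathbb P(U>(1-\varepsilon)r)+\mathbb P(V>(1-\varepsilon)r)+\mathbb P(U>\varepsilon r)\,\mathbb P(V>\varepsilon r).$$

When $\tau(U)$ and $\tau(V)$ are finite, the last term is $O(r^{-2\nu})$. Multiplying by $r^\nu$, letting $r\to\infty$ and then letting $\varepsilon\to0$ shows that $\tau(U+V)\le\tau(U)+\tau(V)$.

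In Equation 14, the Gaussian summands have $\tau=0$ by Equation 10, and the $k$-th jump summand has $\tau=\kappa p_k(A_k^+a_k)^\nu$ by Equation 9. Hence $\tau(\|X_0^J\|)\le\kappa S^+$. □

### B.3 Proof of Corollary 1

*Proof.* On all sufficiently fine grids, $h_kM\le1/2$ for every $k$. For $0\le x\le1/2$ we have $e^{-2x}\le1-x$ and $1+x\le e^x$. Since $\sum_kh_k=T$, it follows that $e^{-2MT}\le A_k^-\le A_k^+\le e^{MT}$. Thus

$$e^{-2\nu MT}\sum_{k=1}^Kp_ka_k^\nu\le S^-\le S^+\le e^{\nu MT}\sum_{k=1}^Kp_ka_k^\nu.$$

The remaining sum is a Riemann sum:

$$\sum_{k=1}^Kp_ka_k^\nu=\lambda\sum_{k=1}^K\Big(\frac{t_k}{T}\Big)^{\beta(\nu+1)}\frac{h_k}{T}\longrightarrow\lambda\int_0^1s^{\beta(\nu+1)}\,\mathrm ds=\frac{\lambda}{\beta(\nu+1)+1}.$$

Combining the two displays proves the claim. □
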